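\documentclass[11pt]{article}

\usepackage{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[sort]{natbib}
\allowdisplaybreaks

\newcommand{\E}{\mathrm{E}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\sco}{\mathsf{s}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Erosion of Change Points by the Gibbs Sampler\\ for the Bayesian Fused Lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Gibbs sampler for the Bayesian fused lasso is geometrically ergodic, and minimizing its drift function suggests starting it at the frequentist estimate. We ask what the sampler does to the jumps of this starting value. For a signal with one change point of height $h$ noise standard deviations, we show that, to first order, $N$ iterations soft-threshold the jump at $\sqrt{8\log N}$. This level involves neither the sample size nor the tuning parameters, and the result holds for $N$ almost as large as the fusion parameter $\lambda_2$. The posterior soft-thresholds the jump at $\sqrt{8\log\lambda_2}$. Consequently the sampler needs at least $\min\{e^{h^2/8},\lambda_2\}^{1-o(1)}$ iterations to converge. This can be nearly the sample size, although the model matrix is the identity and the drift rate tends to $1/2$.
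\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $y\in\real^n$ be a sequence of noisy measurements of a signal $\beta\in\real^n$ that is believed to be constant between change points. In applications such as copy number analysis, the sizes of the jumps are of direct interest \citep{tibs:wang:2008}. Consider the Bayesian fused lasso of \citet{kyung:2010} with the identity as model matrix,
\begin{align}
Y\mid\beta,\sigma^2 \;&\sim\; N_n(\beta,\sigma^2I_n)\notag\\
\pi(\beta\mid\sigma^2)\;&\propto\;\sigma^{-n}\exp\left\{-\frac{\lambda_1}{\sigma}\sum_{i=1}^n|\beta_i|-\frac{\lambda_2}{\sigma}\sum_{i=1}^{n-1}|\beta_{i+1}-\beta_i|\right\}\label{eq:model}\\
\sigma^2\;&\sim\;\text{Inverse-Gamma}(\alpha,\xi)\,,\notag
\end{align}
where $\alpha,\xi\ge0$ and $\lambda_1,\lambda_2>0$. The posterior is usually explored with a three variable Gibbs sampler.

\citet{vats:2017} gave a valid hierarchical form of \eqref{eq:model} and proved that this sampler is geometrically ergodic. By minimizing the drift function, she also obtained a default starting value, in which $\beta$ is the fused lasso estimate of \citet{tibs:2005}. That estimate has flat pieces and jumps. The flat pieces are lost in the first iteration, since the sampler draws $\beta$ from a normal distribution. The jumps need not be. We ask how long they last, and hence whether a jump seen in the output belongs to the posterior or to the starting value.

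Suppose that the noise has unit variance and that the signal rises by $h$ between coordinates $k$ and $k+1$. Let $\beta^{(t)}$ be the $t$th draw from the default start. We prove that the Monte Carlo estimate of the jump satisfies
\begin{equation}
\label{eq:law}
\frac1N\sum_{t=1}^N\left(\beta^{(t)}_{k+1}-\beta^{(t)}_k\right)=\left(h-\sqrt{8\log N}\right)_++o_P\left(\sqrt{\log N}\right)
\end{equation}
for run lengths up to $\lambda_2^{1-\epsilon}$, under conditions stated in Section~\ref{sec:erosion}. We also prove that the posterior of the jump concentrates at $(h-\sqrt{8\log\lambda_2})_+$. Thus the run length takes the place of the tuning parameter. When $h<\sqrt{8\log\lambda_2}$ the posterior has no jump at the change point, but the sampler displays one for about $e^{h^2/8}$ iterations.

Much is known about the convergence of samplers of this type. \citet{khare:hobert:2013} proved geometric ergodicity for the Bayesian lasso, and \citet{jin:tan:2021} studied two block versions of the fused and group lasso samplers. \citet{lee:zhang:2024} and \citet{cui:qin:2025} gave polynomial upper bounds on mixing times for the lasso penalty. In the other direction, \citet{raj:sparks:2015} found that $\sigma^2$ mixes slowly when there are many more coefficients than observations. That mechanism is absent here, and we will see that $\sigma^2$ converges at rate $1/2$. \citet{johndrow:2019} showed that data augmentation for imbalanced binary data is slow because its steps are much narrower than the posterior. These works bound a rate of convergence, whereas \eqref{eq:law} identifies what the sampler returns before it has converged. On the side of the posterior, \citet{lassas:siltanen:2004} showed that total variation priors lose their edge preserving character under grid refinement, \citet{louchet:moisan:2013} showed that the posterior mean is free of staircasing, and \citet{song:cheng:2020} observed in simulations that the Laplace fusion prior smooths a step signal. None of these gives the size of the jump that remains.

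Section~\ref{sec:background} collects the Markov chain notions that we use, and Section~\ref{sec:bfl} describes the sampler. Section~\ref{sec:erosion} contains the main result. In Section~\ref{sec:burnin} we compare it with the posterior and deduce a lower bound on burn-in. Section~\ref{sec:discussion} discusses the scope of the results. The appendices contain the proofs.

\section{Markov Chain Background}
\label{sec:background}

Let $F$ be the posterior distribution of all the variables in the sampler, and let $P^t(x,\cdot)$ be the distribution of the state after $t$ iterations from $x$. The total variation distance
\[
d(x,t)=\sup_A\left|P^t(x,A)-F(A)\right|
\]
is at most one and is nonincreasing in $t$. The chain is \textit{geometrically ergodic} if, for some finite function $M$ and some $\rho<1$,
\begin{equation}
\label{eq:ge}
d(x,t)\le M(x)\rho^t\quad\text{for all $x$ and $t$}\,.
\end{equation}
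This is commonly proved by combining a minorization condition with a \textit{drift condition} $PV\le\phi V+\text{constant}$, where $\phi<1$ is the \textit{drift rate}. One may then take $M$ to be an increasing affine function of $V$, which is the reason for starting at the minimizer of $V$. For model \eqref{eq:model}, the drift rate obtained by \citet{vats:2017} is $\max\{n/(2n+2\alpha-2),1/2\}$, whatever the data and the tuning parameters.

\section{Bayesian Fused Lasso}
\label{sec:bfl}

The prior in \eqref{eq:model} is a mixture of $N_n(0,\sigma^2\Sigma_{\tau,w})$ distributions over $\tau^2\in\real_+^n$ and $w^2\in\real_+^{n-1}$, where
\[
\beta^T\Sigma_{\tau,w}^{-1}\beta=\sum_{i=1}^n\frac{\beta_i^2}{\tau_i^2}+\sum_{i=1}^{n-1}\frac{(\beta_{i+1}-\beta_i)^2}{w_i^2}\,.
\]

\subsection{Gibbs Sampler for the Bayesian Fused Lasso}

One iteration of the sampler of \citet{vats:2017} consists of the following steps, each of which uses the latest values of the other variables.

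\noindent\rule{\textwidth}{0.5pt}
\begin{enumerate}
\item Draw $\sigma^2\sim\text{Inverse-Gamma}\left(n+\alpha,\ \{\|y-\beta\|^2+\beta^T\Sigma_{\tau,w}^{-1}\beta+2\xi\}/2\right)$.
\item Draw independently
\[
\frac1{\tau_i^2}\sim\text{Inverse-Gaussian}\left(\frac{\lambda_1\sigma}{|\beta_i|},\lambda_1^2\right),\quad
\frac1{w_i^2}\sim\text{Inverse-Gaussian}\left(\frac{\lambda_2\sigma}{|\beta_{i+1}-\beta_i|},\lambda_2^2\right).
\]
\item Draw $\beta\sim N_n\left((I_n+\Sigma_{\tau,w}^{-1})^{-1}y,\ \sigma^2(I_n+\Sigma_{\tau,w}^{-1})^{-1}\right)$.
\end{enumerate}
\noindent\rule{\textwidth}{0.5pt}

\noindent If $\beta_{i+1}=\beta_i$, Step 2 is read as its limit, $\lambda_2^2w_i^2\sim\chi^2_1$. The \textit{default starting value} $x_0$ is
\begin{equation}
\label{eq:start}
\beta^{(0)}=\arg\min_\beta\left\{\|y-\beta\|^2+\lambda_1\sum_i|\beta_i|+\lambda_2\sum_i|\beta_{i+1}-\beta_i|\right\},
\end{equation}
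together with $\tau_i^2=2|\beta_i^{(0)}|/\lambda_1$ and $w_i^2=2|\beta^{(0)}_{i+1}-\beta^{(0)}_i|/\lambda_2$. With the convention $0/0=0$, the quadratic form in the first use of Step 1 is half the penalty in \eqref{eq:start}.

\section{Erosion of a Change Point}
\label{sec:erosion}

Let $y=\beta^*+\nu$ with $\nu\sim N_n(0,I_n)$, where $\beta_i^*=a$ for $i\le k$ and $\beta^*_i=a+h$ for $i>k$. The model still treats the variance as unknown. We let $n\to\infty$ with $\alpha$ and $\xi$ fixed. The other quantities may depend on $n$, subject to
\begin{equation}
\label{eq:assume}
n^\gamma\le\lambda_2\le n^{1-\gamma},\qquad\lambda_1\le n^{-\gamma},\qquad\gamma\le k/n\le1-\gamma,\qquad1\le a\le a+h\le\log n\,,
\end{equation}
for some fixed $\gamma\in(0,1/2)$. Convergence in probability refers to the noise and the sampler jointly.

\begin{theorem}
\label{thm:erosion}
Assume \eqref{eq:assume}. Let $h\to\infty$, and let the run length $N$ satisfy $h=o(\log N)$ and $N\le\lambda_2n^{-\gamma}$. If the Gibbs sampler is started at the default value, then
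\[
\frac1N\sum_{t=1}^N\left|\beta_{k+1}^{(t)}-\beta_k^{(t)}-\left(h-\sqrt{8\log N}\right)_+\right|=o_P\left(\sqrt{\log N}\right).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:erosion}.
\end{proof}

\begin{remark}
The theorem gives \eqref{eq:law}, and shows that the same formula describes all but a vanishing fraction of the individual draws. Since $\gamma$ may be decreased, it covers $N\le\lambda_2^{1-\epsilon}$ for every fixed $\epsilon>0$. On the logarithmic scale, halving the jump takes $e^{h^2/32}$ iterations, and removing it takes the fourth power of that number. Multiplying the run length by a constant has no first order effect.
\end{remark}

\begin{remark}
The following heuristic explains the constant. Let $b_j$ be the distance between the draw and the signal, $j$ coordinates from the change point. In one iteration the rescaled increment $\lambda_2(b_j-b_{j+1})$ gains about one from Step 2. Relative to the jump, it loses a fraction of about $jb_j/\lambda_2$ in Step 3. These balance when $b_j(b_j-b_{j+1})\approx1/j$. In $N$ iterations the balance is reached only for $j\gtrsim\lambda_2/N$. Summing over $\lambda_2/N\le j\le\lambda_2$ gives $b_1^2/2\approx\log N$, so each side of the jump gives way by $\sqrt{2\log N}$.
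\end{remark}

\begin{remark}
\label{rem:levels}
The condition $a\ge1$ only serves to control $\tau^2$. If $\lambda_1\le n^{-4}$, so that the prior is essentially a pure fusion prior, the two levels may lie anywhere in $[-\log n,\log n]$. See the proof of Lemma~\ref{lem:regular}.
\end{remark}

\section{The Posterior Jump and Burn-in}
\label{sec:burnin}

To interpret Theorem~\ref{thm:erosion} we need to know where the erosion ends. The next result does not require $h\to\infty$.

\begin{theorem}
\label{thm:posterior}
Assume \eqref{eq:assume}. For every $\epsilon>0$, the posterior probability of
\[
\left|\beta_{k+1}-\beta_k-\left(h-\sqrt{8\log\lambda_2}\right)_+\right|>\epsilon
\]
tends to zero in probability.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:posterior}.
\end{proof}

\begin{theorem}
\label{thm:burnin}
Assume \eqref{eq:assume}, $h\to\infty$ and $h=o(\log n)$. Fix $\epsilon\in(0,1)$ and let
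\[
t_n=\left\lfloor\min\{e^{h^2/8},\lambda_2\}^{1-\epsilon}\right\rfloor.
\]
Then $d(x_0,t_n)\to1$ in probability.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:burnin}.
\end{proof}

\begin{remark}
With $\lambda_2=n^{1-\gamma}$ and $h=\sqrt{8\log n}$, the burn-in exceeds $n^{1-2\gamma}$. In general, with probability tending to one, every bound of the form \eqref{eq:ge} has $1-\rho\le\log\{2M(x_0)\}/t_n$.
\end{remark}

\begin{remark}
The drift rate $1/2$ does describe the variance. Lemma~\ref{lem:regular} shows that $\sigma^{2(t)}=1-2^{-t}+o_P(1)$ uniformly in $t\le n$. The trace of $\sigma^2$ therefore levels off within a few iterations, long before the jump does.
\end{remark}

\section{Discussion}
\label{sec:discussion}

A clearer change point makes the Gibbs sampler slower to leave its default start, exponentially so in the squared height until the scale $\lambda_2$ is reached. During that time the output has a sharper jump than the posterior. Agreement between the Monte Carlo estimate and the frequentist estimate at a change point is thus no evidence of convergence.

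Our results concern one change point, an identity model matrix and a small $\lambda_1$, and Theorem~\ref{thm:erosion} is a first order statement. It bounds the jump from both sides, but for the full state we prove only a lower bound on the mixing time. A matching upper bound in total variation remains open, as does the corresponding law for general model matrices and for images.

\appendix

\section{Preliminaries}
\label{app:prelim}

Write $\lambda=\lambda_2$, $\Lambda=\lfloor\lambda\rfloor$ and $\eta=n^{-\gamma/10}$. Inequalities are asserted for large $n$. The letter $C$ denotes a constant, and $o(1)$ terms are deterministic and uniform in the iteration and the coordinate. An interval is a set of consecutive integers. In Appendices~\ref{app:prelim}--\ref{app:erosion} we assume $h\to\infty$. With probability tending to one,
\begin{equation}
\label{eq:data}
\Big|\sum_{i\in I}\nu_i\Big|\le3\sqrt{|I|\log n}\ \text{ for all intervals }I,\qquad\left|\|\nu\|^2-n\right|+|\nu^T\beta^*|\le n\eta^2\,.
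\end{equation}
We condition on such data. In particular $\|y\|_\infty\le2\log n$.

Let \textit{edge} $j$ join coordinates $k+j$ and $k+j+1$, so that edge $0$ is the change point. At iteration $t$ put
\[
U_j=\lambda(\beta_{k+j+1}-\beta_{k+j}),\qquad r_j=\sigma\lambda^2w_{k+j}^2\,.
\]
We usually omit $t$, and a prime refers to iteration $t+1$. Let $\cF_t$ be generated by all draws up to Step 2 of iteration $t$, and write $\E_t=\E[\,\cdot\mid\cF_t]$. Decompose $\Sigma_{\tau,w}^{-1}=T+L$ with $T=\text{diag}(1/\tau_i^2)$. We will use the following properties of the full conditionals.

\begin{itemize}
\item Given $\beta$ and $\sigma'$, the $r_j'$ are independent, with densities proportional to $r^{-1/2}\exp\{-(r+U_j^2/r)/(2\sigma')\}$. Hence
\begin{equation}
\label{eq:laplace}
\E[e^{-\theta r_j'}\mid\beta,\sigma']=R^{-1}e^{-|U_j|(R-1)/\sigma'},\qquad R=\sqrt{1+2\sigma'\theta}\,.
\end{equation}
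The conditional mean of $r_j'$ is $|U_j|+\sigma'$, and that of $1/r'_j$ is $1/|U_j|$.

\item Let $S'=\sum_{j\in I}r_j'$, $V=\sum_{j\in I}|U_j|$ and $\mu=V+\sigma'|I|$. For $\sigma'\le2$, Chernoff's bound and \eqref{eq:laplace} give
\begin{equation}
\label{eq:chernoff}
\Pr(|S'-\mu|>\eta^2\mu\mid\beta,\sigma')\le2e^{-\eta^4\mu/C}\,.
\end{equation}
For $|I|\ge3$, integrating the Laplace transform of $S'$ and using $e^{-u}\le1/(1+u)$ gives
\begin{equation}
\label{eq:inverse}
\E[1/S'\mid\beta,\sigma']=\frac1{\sigma'}\int_0^\infty(1+u)^{1-|I|}e^{-Vu/\sigma'}du\le\frac1{V+\sigma'(|I|-2)}\,.
\end{equation}

\item Given $\cF_t$, $\beta$ is normal with mean $\hat\beta=(I_n+T+L)^{-1}y$. Since $I_n+T+L\succeq L$, the covariance matrix of $U$ is at most $\sigma\,\text{diag}(r)$ in the positive semidefinite order.
\end{itemize}

\subsection{The Response to the Signal}

We treat the $r_j$ as resistances in an electrical network, as is customary for reweighted least squares; see \citet{straszak:vishnoi:2016}, who also use logarithms of the weights as potentials.

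The matrices $I_n+L$ and $I_n+T+L$ are strictly diagonally dominant with nonpositive off-diagonal entries, so their inverses have nonnegative entries. The rows of $A=(I_n+L)^{-1}$ sum to one, and $\|\hat\beta\|_\infty\le\|y\|_\infty$. For $u\in\real^n$, summing the first $k+j$ rows of $(I_n+L)Au=u$ gives
\begin{equation}
\label{eq:ohm}
\lambda\{(Au)_{k+j+1}-(Au)_{k+j}\}=r_j\,c_j(u),\qquad c_j(u)=\frac1{\sigma\lambda}\sum_{i\le k+j}(Au-u)_i\,.
\end{equation}
Let $f=A\beta^*$ and $z_j=c_j(\beta^*)$. Since $a\le f_i\le a+h$ and $\sum_i(f_i-\beta_i^*)=0$, we have $0\le z_j\le z_0$. Thus $f$ is nondecreasing and $\sum_jr_jz_j\le\lambda h$. Define
\[
J=f_{k+1}-f_k=r_0z_0/\lambda,\qquad b_i=a+h-f_{k+i},\qquad b_{-i}=f_{k+1-i}-a\qquad(i\ge1)\,.
\]
Then $0<J\le h$, and $b_i\in[0,h]$ is nonincreasing in $i\geq1$. For $j\ge1$,
\begin{equation}
\label{eq:profile}
r_jz_j=\lambda(b_j-b_{j+1}),\qquad v_j:=z_0-z_j=\frac1{\sigma\lambda}\sum_{i=1}^jb_i\ge\frac{jb_j}{\sigma\lambda},\qquad b_{\Lambda+1}\le\sigma z_0\,.
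\end{equation}
The mirror images of these statements hold for negative indices.

\section{Regular Iterations}
\label{app:regular}

Call iteration $t\geq1$ \textit{regular} if the following hold, where $I$ ranges over intervals.
\begin{enumerate}
\item[(R1)] $|\sigma^2-(1-2^{-t})|\le\eta$. In particular $0.7\le\sigma\le1+\eta$.
\item[(R2)] $\sum_{i\in I}1/\tau_i^2\le8\lambda_1|I|+200\log n$.
\item[(R3)] $\sum_{j\in I}r_j\ge|I|/2$ if $|I|\ge n^\gamma$.
\item[(R4)] $\sum_{j\in I}r_j\le\lambda(h+4\sqrt h)\le2\lambda h$ if $|I|\le3\lambda$.
\item[(R5)] If $t\ge2$, then $\|\beta^{(t-1)}-f^{(t-1)}\|_\infty\le\eta$. If also $\lambda J_{t-1}\ge n^\gamma$, then $r_0\ge(1-\eta)\lambda J_{t-1}$.
\end{enumerate}
Let $\cR_t\in\cF_t$ be the event that all iterations up to $t$ are regular. Call edge $j$ \textit{near} if $|j|\le\lambda/h^2$.

\begin{lemma}
\label{lem:state}
On $\cR_t$ we have $\|\hat\beta-f\|_\infty\le\eta^3$ and $1-o(1)\le z_0\le4h$. Moreover $\E_tU_j=r_j\zeta_j$, where $\zeta_j=z_j+e_j$ and
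\[
|e_j|\le\eta^2,\qquad|e_j-e_i|\le2\eta^3(|j-i|+n^\gamma)/\lambda\,.
\]
On near edges, $\min\{z_j,\zeta_j\}\ge1-o(1)$.
\end{lemma}
\begin{proof}
We have $\hat\beta=f+A\tilde\nu$ with $\tilde\nu=\nu-T\hat\beta$. By \eqref{eq:data} and (R2),
\begin{equation}
\label{eq:effective}
\Big|\sum_{i\in I}\tilde\nu_i\Big|\le\eta^4(|I|+n^\gamma)\quad\text{for all intervals }I\,.
\end{equation}
Let $p$ be the $i$th column of the symmetric matrix $A$. It is a probability vector with $p^TLp\le p_i$, and by \eqref{eq:ohm} it is unimodal with its peak at $i$. An interval of $\Lambda+1$ coordinates containing $i$ has an entry of $p$ below $1/\lambda$, and $\sum w^2\le3h/\lambda$ on it by (R4). The Cauchy--Schwarz inequality gives $p_i\le1/\lambda+\sqrt{3hp_i/\lambda}$, so $p_i\le4h/\lambda$. The level sets of $p$ are intervals. Integrating \eqref{eq:effective} over them gives $|(A\tilde\nu)_i|\le\eta^4(1+n^\gamma p_i)\le\eta^3$.

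Put $e_j=c_j(\tilde\nu)$. The formula for $\E_tU_j$ and the bound on $|e_j-e_i|$ follow from \eqref{eq:ohm} and \eqref{eq:effective}. On an interval of $\Lambda+1$ edges, $|\sum r_je_j|\le2\lambda\eta^3$ and $\sum r_j\ge\lambda/2$, while $e$ varies by at most $4\eta^3$. Hence $|e_j|\le8\eta^3\le\eta^2$.

By \eqref{eq:profile} and (R4),
\[
h-2\sigma z_0\le\frac1\lambda\sum_{|j|\le\Lambda}r_jz_j\le z_0(h+4\sqrt h)\,,
\]
so $z_0\ge1-o(1)$. Also $z_j\ge z_0-2h|j|/\lambda$, which proves the claim for near edges. Applying this bound for $0\le j\le\Lambda$ and using (R3) gives $\lambda h\ge(z_0-2h)\lambda/2$, so $z_0\le4h$.
\end{proof}

\subsection{Starting Values}

The next lemma uses the optimality conditions behind the taut string description of the fused lasso \citep{davies:kovac:2001}.

\begin{lemma}
\label{lem:start}
All coordinates of $\beta^{(0)}$ lie in $[a-\eta^4,a+h+\eta^4]$, and $\|\beta^{(0)}-\beta^*\|_1\le2n\eta^4$. The vector $\beta^{(0)}$ is monotone on every interval of at most $3\lambda$ edges. Finally, $\beta^{(0)}_{k+1}-\beta^{(0)}_k\ge h-O_P(1)$.
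\end{lemma}
\begin{proof}
There are $s_i\in[-1,1]$, with $s_0=s_n=0$ and $s_i$ equal to the sign of $\beta^{(0)}_{i+1}-\beta^{(0)}_i$ when this difference is nonzero, such that for every interval $I=[p,q]$
\begin{equation}
\label{eq:kkt}
\Big|\sum_{i\in I}(\beta_i^{(0)}-y_i)-\frac\lambda2(s_q-s_{p-1})\Big|\le\lambda_1|I|\,.
\end{equation}
Fix $i$, and let $I$ be the largest interval containing $i$ on which $\beta^{(0)}\ge\beta_i^{(0)}$. Either $I=[1,n]$ or $s_q-s_{p-1}\le-1$. Since $3\sqrt{\log n/|I|}-\lambda/(2|I|)\le9\log n/(2\lambda)$, in both cases \eqref{eq:data} and \eqref{eq:kkt} give $\beta_i^{(0)}\le a+h+\eta^4$. The lower bound is symmetric.

For $i\le k$, repeat the argument with $I$ restricted to $[1,k]$. If $q<k$, it gives $\beta_i^{(0)}\le a+\eta^4$. If $q=k$, then $s_q-s_{p-1}\le0$ unless $p=1$, in which case $\lambda/|I|=o(\eta^4)$. Therefore
\[
|\beta_i^{(0)}-a|\le\eta^4+\max_{p\le i}\frac{|\nu_p+\dots+\nu_k|}{k-p+1}\le\eta^4+3\sqrt{\frac{\log n}{k+1-i}}\,,
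\]
and similarly for $i>k$. For $i=k$ the maximum is $O_P(1)$ by the strong law of large numbers, which gives the bound on the jump. Summing over $i$ gives the $L_1$ bound. Summing over an interval with $|I|\le3\lambda$ and using \eqref{eq:kkt} gives $s_q-s_{p-1}=o(1)$. So $s$ cannot take both values $\pm1$ there, and $\beta^{(0)}$ is monotone.
\end{proof}

\subsection{Propagation of Regularity}

\begin{lemma}
\label{lem:regular}
$\Pr(\cR_1)\ge1-n^{-2}$, and $\Pr(\cR_{t+1}\mid\cF_t)\ge1-n^{-2}$ on $\cR_t$.
\end{lemma}
\begin{proof}
Work on $\cR_t$. Each assertion below fails with conditional probability $o(n^{-2})$, after a union bound over coordinates or intervals.

The variance of $\beta_i$ is at most $\sigma^2A_{ii}\le5h/\lambda$. So $\|\beta-f\|_\infty\le\eta$ by Lemma~\ref{lem:state}, and in particular $\min_i\beta_i\ge1/2$.

Completing the square in Step 1 shows that
\[
\sigma'^2=\frac{y^T(y-\hat\beta)+\sigma^2\chi_n^2+2\xi}{\chi^2_{2n+2\alpha}}\,.
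\]
Since $\|\hat\beta-\beta^*\|_1\le n\eta^3+2\sigma\lambda z_0$, \eqref{eq:data} gives $y^T(y-\hat\beta)=n+O(n\eta^2)$. Hence $\sigma'^2=(1+\sigma^2)/2+O(\eta^2)$, which gives (R1).

Let $\omega=|\beta_i|/\sigma'\ge1/4$. The moment generating function of $1/\tau_i'^2$ at $1/32$ equals $\exp\{\lambda_1(\omega-\sqrt{\omega^2-1/16})\}\le e^{\lambda_1/4}$, and Markov's inequality gives (R2). This is the only use of $a\ge1$. In the setting of Remark~\ref{rem:levels}, (R2) follows instead because $1/\tau_i'^2$ is stochastically smaller than $\lambda_1^2/\chi_1^2$, so that $\max_i1/\tau_i'^2\le1/n$.

Condition (R3) follows from \eqref{eq:chernoff}. For (R4) it suffices to take $|I|=\lfloor3\lambda\rfloor$. Let $G_j=U_j-r_j\zeta_j$. The sum $\sum_IG_j^2/r_j$ is stochastically smaller than $\sigma\chi^2_{|I|}$, so it is at most $4\lambda$. Thus
\[
\sum_{j\in I}|U_j|\le\lambda h+2\lambda h\eta^2+\sqrt{2\lambda h\cdot4\lambda}\le\lambda(h+3\sqrt h)\,,
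\]
and \eqref{eq:chernoff} gives (R4). Finally, $U_0$ has mean $\lambda J(1+O(\eta^2))$ and variance at most $2\lambda J$. A normal tail bound and \eqref{eq:chernoff} give the rest of (R5).

For the first iteration, the objective in \eqref{eq:start} is at most its value at $\beta^*$, which is $n+O(n\eta^2)$. By Lemma~\ref{lem:start}, $\|y-\beta^{(0)}\|^2\ge n-O(n\eta^2)$. Hence $\sigma^{2(1)}=1/2+O(\eta^2)$. The same lemma gives $\min_i\beta_i^{(0)}\ge1/2$ and $\sum_I|U_j|\le\lambda(h+1)$ for $|I|\le3\lambda$, so (R2)--(R4) follow as above.
\end{proof}

\section{Proof of the Erosion Law}
\label{app:erosion}

The factor $z_0$ multiplies all increments near the change point, and we have little control over its fluctuations in time. We eliminate it by working with ratios of resistances.

\subsection{Useful Lemmas}

Put $\kappa_j=\E_t|U_j|-r_j\zeta_j\ge0$. The first lemma shows that this correction for negative increments is small.

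\begin{lemma}
\label{lem:kappa}
Fix $\delta\in(0,1)$ and an integer $q\ge1$. On $\cR_t$, every edge satisfies $2\kappa_j\le\delta r_jv_j+C/\delta$. Every near edge satisfies $\kappa_j\le1$ and
\[
\E_t\left[\kappa_j^{(t+q)};\cR_{t+q}\right]\le q^{-1/8}\,.
\]
\end{lemma}
\begin{proof}
Suppose $\zeta_j\ge4/5$, as is the case on near edges. Since $|u|-u\le e^{-u}$,
\[
\kappa_j\le\E_te^{-U_j}\le e^{-r_j(\zeta_j-\sigma/2)}\le e^{-r_j/4}\,.
\]
If $\zeta_j<4/5$, then $v_j\ge1/6$ and $\kappa_j\le2\eta^2r_j+\sqrt{\sigma r_j}$. This proves the first two claims.

Fix $\theta\in(0,1/4]$. Under (R1), the quantity $R$ in \eqref{eq:laplace} satisfies $R\ge e^{\theta/2}$ and $(R-1)/\sigma'\ge\theta-\theta^2$. For a near edge, therefore,
\[
\E_t[e^{-\theta r_j'};\cR_{t+1}]\le e^{-\theta/2}\,\E_te^{-(\theta-\theta^2)U_j}\le e^{-\theta/2}e^{-(\theta-2\theta^2)r_j}\,.
\]
The numbers $\theta_i=1/(4i)$ satisfy $\theta_i-2\theta_i^2\ge\theta_{i+1}$. Applying the last display backwards from time $t+q$ with $\theta_1,\dots,\theta_q$ gives the bound $\exp\{-\sum_{i\le q}1/(8i)\}\le q^{-1/8}$.
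\end{proof}

\begin{lemma}
\label{lem:ratio}
Let $I$ be a set of near edges and $j\notin I$. Suppose that either
\begin{enumerate}
\item[(i)] $I=\{0\}$, $S'=r_0'+1$ and $c=1$, or
\item[(ii)] $|I|\ge4$, $S'=\sum_{i\in I}r_i'$ and $c=(|I|-2)(1-2^{-t-1}-\eta)^{1/2}$.
\end{enumerate}
Let $\mu=c+\sum_{i\in I}r_i\zeta_i$. Then on $\cR_t$,
\[
\E_t\left[\frac{r_j'}{S'};\cR_{t+1}\right]\le\frac1\mu\left\{(r_j\zeta_j+\kappa_j+1+\eta)\left(1+\frac C\mu\right)+C\sqrt{\frac{r_j}\mu}\right\}.
\]
\end{lemma}
\begin{proof}
Let $U_I=\sum_{i\in I}U_i$ and $Z=\mu/(|U_I|+c)$. Given $\beta$ and a value of $\sigma'$ satisfying (R1), the variables $r_j'$ and $S'$ are independent, and the mean of $1/S'$ is at most $Z/\mu$. In case (ii) this is \eqref{eq:inverse}. In case (i) it is Jensen's inequality for $u/(1+u)$ at $u=1/r_0'$. The left side is therefore at most $\mu^{-1}\E_t[(|U_j|+1+\eta)Z]$.

The variable $g=(U_I+c-\mu)/\mu$ is centered normal with variance at most $2/\mu$. If $g\ge-1/2$, then $Z\le1-g+2g^2$ and $|Z-1|\le2|g|$. The opposite event has probability at most $e^{-\mu/16}$, and $Z\le\mu$ always. Hence $\E_tZ\le1+C/\mu$, and the variance of $Z$ is at most $C/\mu$. The variance of $|U_j|$ is at most $\sigma r_j$. Bounding the covariance of $|U_j|$ and $Z$ by the Cauchy--Schwarz inequality completes the proof.
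\end{proof}

\subsection{A Window of Iterations}

Fix $\epsilon\in(0,1/2)$. In this subsection and the next two, $N$ satisfies the conditions of Theorem~\ref{thm:erosion}, and
\[
\ell=\log N,\qquad H=\sqrt{8\ell}\le(1-\epsilon)h,\qquad K=\lceil\lambda/N\rceil\ge n^\gamma,\qquad\Theta=\sum_{1\le|j|\le K}\frac{r_j}{r_0}\,.
\]
Consider $N$ consecutive iterations beginning at a stopping time. Relabel them $1,\dots,N$ and condition on $\cF_1$. The relabelling only improves the lower bound on $\sigma$ in (R1).

\begin{proposition}
\label{prop:window}
Let $\vartheta\le\sqrt h$ be deterministic. Suppose that $\cR_1$ holds, and that at the first iteration $r_0\ge\epsilon\lambda h$ and $\Theta+1/h\le\vartheta H^{-1/4}$. Put $D_t=\{h-(1+\vartheta)J_t\}_+$. There is an event $\cG$ of probability $1-o(1)$ such that
\begin{align}
\E\Big[\frac1N\sum_{t=1}^ND_t^2\,;\,\cG\Big]&\le(1+o(1))H^2\,,\label{eq:upper}\\
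\frac1N\sum_{t=1}^N(h-J_t)&\ge(1-o(1))H\quad\text{on }\cG\,.\label{eq:lower}
\end{align}
The $o(1)$ terms are uniform over the initial states allowed.
\end{proposition}

For the proof, let $\varsigma$ be the first $t\le N$ at which $\cR_t$ fails, or $\sum_{s\le t}1/J_s>N$, or $\Theta_t>\vartheta$. If there is none, let $\varsigma=N+1$. Note that $J_1\ge\epsilon h/2$ and $\varsigma>1$. For $t<\varsigma$ we have $\lambda J_t\ge n^\gamma$. With $m_t=r_0\zeta_0$, Lemma~\ref{lem:state} and (R5) then give
\begin{equation}
\label{eq:m}
m_t=(1+o(1))\lambda J_t,\qquad\sum_{t<\varsigma}\frac1{m_t}\le2\eta^{10},\qquad J_{t+1}\ge(1-o(1))J_t\ \text{ on }\cR_{t+1}\,.
\end{equation}
Write $\Xi=\E\sum_{t<\varsigma}1/J_t$. Constants implied by $O(\cdot)$ may now depend on $\epsilon$ and $\delta$.

\subsection{Upper Bound on the Erosion}

Let $t<\varsigma$. On $\cR_{t+1}$ we have $r_0'\ge m_t/2$, so $1/r_0'\le(1+2/m_t)/(r_0'+1)$. Apply Lemma~\ref{lem:ratio}(i), and use $\zeta_j\le2\zeta_0$ and $\sqrt{r_j/m_t}\le\eta+r_j/(\eta r_0)$. For $j\ne0$ this gives
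\[
\E_t\left[\frac{r_j'}{r_0'};\cR_{t+1}\right]\le\left(1+\frac C{\eta m_t}\right)\frac{r_j}{r_0}+\frac{1+C\eta+2\kappa_j-r_j(\zeta_0-\zeta_j)}{m_t}\,.
\]
Take weights $0\le\omega_j\le1/\max\{|j|,K\}$ supported on $1\le|j|\le\Lambda$, and put $\Phi=\sum_j\omega_jr_j/r_0$. By Lemma~\ref{lem:state} and (R4), $\sum_j\omega_jr_j|e_0-e_j|\le8h\eta^3\le\eta$. Let $\Pi_t=\prod_{s<t}\{1+C/(\eta m_s)\}^{-1}$, which is $1-o(1)$ for $t\le\varsigma$ by \eqref{eq:m}. Multiply the last display by $\omega_j\Pi_{t+1}$ and sum over $j$ and $t<\varsigma$ to obtain
\begin{equation}
\label{eq:balance}
\E[\Pi_\varsigma\Phi_\varsigma;\cR_\varsigma]\le\Phi_1+\E\sum_{t<\varsigma}\frac{\Pi_{t+1}}{m_t}\Big\{\eta+\sum_j\omega_j(1+C\eta+2\kappa_j-r_jv_j)\Big\}\,.
\end{equation}

First take $\omega_j=1/|j|$ for $K<|j|\le\Lambda$, and bound the left side below by zero. We have $\sum_j\omega_j\le2\ell$, and $\lambda\Phi_1\le2N/\epsilon$ by (R4). The edges that are not near have total weight $O(\log h)=o(\ell)$, and for them we use $2\kappa_j\le\delta r_jv_j+C/\delta$. For a near edge and fixed $q$, \eqref{eq:m} gives $1/J_t\le2/J_{\max\{t-q,1\}}$, so by Lemma~\ref{lem:kappa}
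\[
\E\sum_{t<\varsigma}\frac{\kappa_j}{J_t}\le2q^{-1/8}\,\Xi+\frac{2q}{J_1}\,.
\]
Choose $q$ with $q^{-1/8}\le\delta$. For small fixed $\delta$, \eqref{eq:balance} becomes
\begin{equation}
\label{eq:loss}
\E\sum_{t<\varsigma}\frac1{J_t}\sum_j\omega_jr_jv_j\le(2+C\delta)\ell\,\Xi+O(N)\,.
\end{equation}

The inner sum is bounded below by a telescoping sum. Indeed, for $j>K$, \eqref{eq:profile} gives
\[
\frac{r_jv_j}j\ge\frac{r_jz_j}{z_0}\,\frac{b_j}{\sigma\lambda}=\frac{b_j(b_j-b_{j+1})}{\sigma z_0}\ge\frac{b_j^2-b_{j+1}^2}{2\sigma z_0}\,.
\]
Also $h-b_{K+1}-b_{-K-1}=\lambda^{-1}\sum_{|j|\le K}r_jz_j\le(1+\vartheta)J$, so $b_{K+1}+b_{-K-1}\ge D$. Adding the two sides of the change point,
\begin{equation}
\label{eq:telescope}
\sum_j\omega_jr_jv_j\ge\frac{D^2}{4\sigma z_0}-\sigma z_0\ge\frac{D^2}{4(1+\eta)z_0}-o(\ell)\,,
\end{equation}
where we used $z_0\le4h=o(\ell)$.

Next we remove $z_0$ from \eqref{eq:telescope}. For this step only, define $J_0=r_0^{(1)}/\lambda\ge\epsilon h$. By (R5), $1/z_0=r_0/(\lambda J_t)\ge(1-\eta)J_{t-1}/J_t$ at each time $t<\varsigma$. The function $g(u)=\{h-(1+\vartheta)u\}_+^2/u^2$ is nonincreasing, so
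\[
\sum_{t<\varsigma}g(J_t)(J_{t-1}-J_t)\ge\int_{J_{\varsigma-1}}^{J_0}g(u)\,du\ge-\frac h{\epsilon^2}\,.
\]
Hence $\sum_{t<\varsigma}D_t^2/(z_0J_t)\ge(1-\eta)\sum_{t<\varsigma}D_t^2/J_t-h/\epsilon^2$. Combine this with \eqref{eq:loss} and \eqref{eq:telescope}, and rename $\delta$. For every fixed $\delta\in(0,\epsilon/2]$, with $H_\delta=(1+\delta)H\le(1-\epsilon/2)h$,
\begin{equation}
\label{eq:key}
\E\sum_{t<\varsigma}\frac{D_t^2-H_\delta^2}{J_t}\le O(N)\,.
\end{equation}

We draw two conclusions from \eqref{eq:key}. The numerator is positive exactly when $J_t<J_*=(h-H_\delta)/(1+\vartheta)$, so replacing the denominator by $J_*$ does not increase any term. Since $J_*\le h=o(H^2)$ and $\delta$ is arbitrary,
\begin{equation}
\label{eq:second}
\E\,\frac1N\sum_{t<\varsigma}D_t^2\le(1+o(1))H^2\,.
\end{equation}
For the second conclusion, the numerator in \eqref{eq:key} is at least $\epsilon h^2/4$ when $(1+\vartheta)J_t\le\epsilon h/4$. Otherwise it is at least $-h^2$, and $1/J_t\le4(1+\vartheta)/(\epsilon h)$. Therefore
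\begin{equation}
\label{eq:xi}
\Xi=O\big((1+\vartheta)N/h\big)=o(N)\,.
\end{equation}

We can now show that
\begin{equation}
\label{eq:survive}
\Pr(\varsigma=N+1,\ \cR_{N+1})=1-o(1)\,.
\end{equation}
Regularity fails with probability at most $1/n$ by Lemma~\ref{lem:regular}. If $\cR_\varsigma$ holds and $\sum_{s\le\varsigma}1/J_s>N$, then $\sum_{s<\varsigma}1/J_s>N/3$ by \eqref{eq:m}. This has probability $o(1)$ by \eqref{eq:xi}. Finally, apply \eqref{eq:balance} with $\omega_j=1/K$ for $1\le|j|\le K$. These edges are near, so $\kappa_j\le1$ and
\[
\E[\Pi_\varsigma\Theta_\varsigma;\cR_\varsigma]\le\Theta_1+\frac{CK}\lambda\,\Xi\le\Theta_1+O\left(\frac{1+\vartheta}h\right)=o(\vartheta)\,.
\]
Markov's inequality completes the proof of \eqref{eq:survive}.

\subsection{Lower Bound on the Erosion}

Let $p_*$ be the largest integer with $(p_*+1)K\le\lambda/h^2$. For $1\le p\le p_*$, consider the near edges $I_p=\{pK<j\le(p+1)K\}$, and put
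\[
S_p=\sum_{j\in I_p}r_j,\qquad\zeta_{(p)}=\frac1{S_p}\sum_{j\in I_p}r_j\zeta_j,\qquad u_p=\frac1K\sum_{j\in I_p}r_jz_j,\qquad s=\frac K\lambda\,.
\]
Apply Lemma~\ref{lem:ratio}(ii) with $j=0$ and $\mu=c+S_p\zeta_{(p)}$. For $t<\varsigma$,
\[
\E_t\left[\frac{r_0'}{S_p'};\cR_{t+1}\right]\le\frac{m_t}\mu\,e^{C/m_t+C/\mu}\le\frac{r_0}{S_p}\,e^{\Gamma_t},\qquad\Gamma_t=\log\frac{\zeta_0}{\zeta_{(p)}}-\frac{c-C}\mu+\frac C{m_t}\,.
\]
Thus $1_{\cR_t}(r_0/S_p)\exp(-\Gamma_1-\dots-\Gamma_{t-1})$, stopped at $\varsigma$, is a nonnegative supermartingale. Its final value exceeds $N^2$ times its initial value with probability at most $N^{-2}$. Let $\cG$ be the part of the event in \eqref{eq:survive} on which this happens for none of the sets $I_p$ and none of their mirror images. Since $p_*\le N$, $\Pr(\cG)=1-o(1)$. Now \eqref{eq:upper} follows from \eqref{eq:second}.

Work on $\cG$. By (R3)--(R5), $r_0/S_p$ is at most $4hN$ at time $1$ and at least $1/(4hN)$ at time $N+1$. Hence $\sum_{t\le N}\Gamma_t\ge-5\ell$. By Lemma~\ref{lem:state},
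\[
\log\frac{\zeta_0}{\zeta_{(p)}}\le(1+o(1))\{v_{(p+1)K}+(p+1)s\}\,.
\]
The term $(c-C)/\mu$ is positive, and it is at least $(1-o(1))/(u_p+1)$ for $t\ge\ell$. Let a bar denote an average over $t\le N$, and define
\[
B_p=\bar b_{pK+1}+1,\qquad W_p=\frac1\lambda\sum_{i=1}^{pK}\bar b_i+ps+\frac{6\ell}N\,.
\]
By (R1), the factor $1/\sigma$ in \eqref{eq:profile} is at most $1+2^{1-t}+C\eta$, and the term $2^{1-t}$ contributes $O(1/N)$ to $\bar v_{(p+1)K}$. Jensen's inequality and \eqref{eq:m} now give
\[
\frac{1-o(1)}{\bar u_p+1}\le W_{p+1}\,.
\]
Here $s\bar u_p=B_p-B_{p+1}$, and $W_{p+1}\le(h+1)/h^2+6\ell/N=o(1)$. So $B_p-B_{p+1}\ge(1-o(1))s/W_{p+1}$. Since $W_{p+2}-W_{p+1}\le sB_{p+1}$,
\[
\frac{B_p^2-B_{p+1}^2}2\ge B_{p+1}(B_p-B_{p+1})\ge(1-o(1))\log\frac{W_{p+2}}{W_{p+1}}\,.
\]
Sum over $p$, and use $W_{p_*+2}\ge h^{-2}$ and $W_2\le7\ell/N$. We obtain
\[
\frac{B_1^2}2\ge(1-o(1))\log\frac N{7\ell h^2}=(1-o(1))\ell\,.
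\]
Thus $\bar b_{K+1}\ge(1-o(1))\sqrt{2\ell}$, and the same holds for $\bar b_{-K-1}$. As $h-J=b_1+b_{-1}\ge b_{K+1}+b_{-K-1}$, this proves \eqref{eq:lower} and Proposition~\ref{prop:window}.\qed

\subsection{Proof of Theorem~\ref{thm:erosion}}

Let $H=\sqrt{8\log N}$. By Lemma~\ref{lem:regular} and (R5), we may replace $\beta_{k+1}^{(t)}-\beta_k^{(t)}$ by $J_t$. Passing to subsequences, we may assume that $h/H$ has a limit in $[0,\infty]$.

Suppose first that the limit exceeds one, and choose $\epsilon<1/2$ with $H\le(1-\epsilon)h$. By Lemma~\ref{lem:start}, the starting value has $U_0\ge\lambda(h-O_P(1))$ and $\sum_{1\le|j|\le K}|U_j|=O_P(\lambda)$. At the first iteration, \eqref{eq:chernoff} gives $r_0\ge\lambda h/2$ with probability tending to one, and Markov's inequality gives $\Theta=O_P(1/h)$. So with probability tending to one, Proposition~\ref{prop:window} applies with $\vartheta=\sqrt H/h$. In that case $0\le h-J_t\le D_t+\sqrt H$. Expanding the square and using \eqref{eq:upper} and \eqref{eq:lower},
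\[
\E\Big[\frac1N\sum_{t=1}^N(h-J_t-H)^2\,;\,\cG\Big]\le(1+o(1))H^2-2(1-o(1))H^2+H^2=o(H^2)\,.
\]
The theorem follows in this case.

Now suppose that the limit is at most one. Then $(h-H)_+=o(H)$, and it suffices to prove $N^{-1}\sum_{t\le N}J_t=o_P(h)$. Fix $\epsilon\in(0,1/2)$ and let $N_1=\lfloor\exp\{(1-\epsilon)^2h^2/8\}\rfloor$, which is $o(N)$. Open a window of $N_1$ iterations at each time $t\le N+1$ that is not in an earlier window and at which $\cR_t$ holds and $r_0\ge\epsilon\lambda h$. At such a time $\Theta\le2/\epsilon$ by (R4). Proposition~\ref{prop:window} therefore applies with $N_1$ in place of $N$ and $\vartheta=\sqrt h$. By \eqref{eq:lower} and $J\le h$, the conditional mean of $\sum J_t$ over the window is at most $2\epsilon hN_1$.

There are at most $N/N_1+1$ windows. On $\cR_{N+1}$, every $t\le N$ lies in a window, or immediately precedes one, or has $J_t\le2\epsilon h$ by (R5). Hence
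\[
\E\Big[\frac1N\sum_{t=1}^NJ_t\,;\,\cR_{N+1}\Big]\le(4\epsilon+o(1))h\,.
\]
Since $\epsilon$ is arbitrary, the proof is complete.\qed

\section{Proof of the Posterior Threshold}
\label{app:posterior}

For a positive function $g$, define its \textit{score} $\sco[g]=-(\log g)'$. We use the following standard facts.
\begin{itemize}
\item Marginals and convolutions of log-concave functions are log-concave \citep{prekopa:1973}.
\item A log-concave density with score at least $M>0$ at $x$ gives mass at most $e^{-Mu}$ to $(x+u,\infty)$ for $u>0$.
\item If log-concave densities give mass $1-o(1)$ to $[x_n-\delta,x_n+\delta]$ for a fixed $\delta$, then their scores at $x_n+2\delta$ tend to infinity. Otherwise $[x_n+\delta,x_n+2\delta]$ would have mass bounded away from zero along a subsequence.
\end{itemize}
The last two facts have mirror images for the left tail.

\subsection{A Comparison Principle}

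Let $\cK g(x)=\frac\lambda2\int e^{-\lambda|x-u|}g(u)\,du$. The functions to which we apply $\cK$ are positive, locally Lipschitz and have Gaussian tails.

\begin{lemma}
\label{lem:compare}
We have $|\sco[\cK g]|\le\lambda$. If $g$ is log-concave and $\sco[g]\le\sco[g_*]+q$ for a constant $q\ge0$, then $\sco[\cK g]\le\sco[\cK g_*]+q$.
\end{lemma}
\begin{proof}
Fix $x$, and let $\E_g$ refer to the density proportional to $e^{-\lambda|x-u|}g(u)$. Differentiating either factor of the convolution,
\[
\sco[\cK g](x)=\lambda\E_g\,\text{sign}(x-u)=\E_g\,\sco[g](u)\,.
\]
Let $g_q(u)=e^{qu}g(u)$. Both $g_q/g_*$ and $g_q/g$ are nondecreasing, so $u$ is stochastically larger under $g_q$ than under $g_*$ or $g$. The first formula gives $\sco[\cK g_*]\ge\sco[\cK g_q]$. Since $\sco[g]$ is nondecreasing, the second gives $\sco[\cK g_q]=\E_{g_q}\sco[g]-q\ge\sco[\cK g]-q$.
\end{proof}

We compare with an explicit function. Put
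\[
\psi(x)=\text{sign}(x)\sqrt{1-e^{-x^2/2}},\quad G(x)=\exp\Big\{-\lambda\int_0^x\psi\Big\},\quad W(x)=e^{-x^2/2}\Big\{1+\frac x{2\lambda\psi(x)}\Big\}.
\]
Direct differentiation gives $G-\lambda^{-2}G''=WG$. Since $\cK$ inverts $1-\lambda^{-2}d^2/dx^2$, we have $G=\cK(WG)$. With $u=x^2/2$, the derivative of $x/\psi(x)$ is $\psi(x)(1-e^{-u}-ue^{-u})/(1-e^{-u})^2\in[-1,1]$. Thus $|\sco[W](x)-x|\le1/\lambda$. Write
\[
\Psi=\sco[WG]=\lambda\psi+\sco[W]\,.
\]

Condition on $\varphi=1/\sigma\in[1/2,2]$. The posterior density of $x=\varphi\beta$ is proportional to
\[
\prod_ie^{-V_i(x_i)}\prod_ie^{-\lambda|x_{i+1}-x_i|},\qquad V_i(u)=\tfrac12(u-\varphi y_i)^2+\lambda_1|u|\,.
\]
Define $g_1=e^{-V_1}$ and $g_{i+1}=e^{-V_{i+1}}\cK g_i$. Define $\tilde g_i$ in the same way from the right end. These functions are log-concave. The pair $(x_i,x_{i+1})$ has density proportional to $g_i(x_i)e^{-\lambda|x_{i+1}-x_i|}\tilde g_{i+1}(x_{i+1})$.

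\begin{lemma}
\label{lem:message}
Let $Q,\delta\ge0$. Suppose that $\beta^*$ is constant on $[i-l+1,i]$ and that $|\nu_{i-m+1}+\dots+\nu_i|\le Q+m\delta$ for $1\le m\le l$. With $d=2\delta+\lambda_1+1/\lambda+2\lambda/l$,
\[
\Psi(u-d)-2Q\le\sco[g_i](\varphi\beta_i^*+u)\le\Psi(u+d)+2Q\,.
\]
The same holds for $\tilde g_i$ with an interval extending to the right of $i$.
\end{lemma}
\begin{proof}
For $j$ in the interval, put $\iota_j=-\varphi\nu_j-2\delta-2\lambda/l$. Then $V_j'(\varphi\beta_i^*+u)\le\sco[W](u+d)+\iota_j$. By Lemma~\ref{lem:compare} and induction, $\sco[g_j](\varphi\beta_i^*+u)\le\Psi(u+d)+q_j$, where
\[
q_{i-l+1}=2\lambda+\iota_{i-l+1},\qquad q_j=(q_{j-1})_++\iota_j\,.
\]
This is the queueing recursion of \citet{lindley:1952}. The value $q_i$ is the maximum over $1\le m\le l$ of the sum of the last $m$ terms $\iota_j$, with $2\lambda$ added when $m=l$. That sum is at most $2Q-2m\lambda/l$, so $q_i\le2Q$. The other statements follow by reflection.
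\end{proof}

\subsection{The Variance}

By \eqref{eq:data}, Lemma~\ref{lem:message} applies with $\delta=(\log n)^{-3}$, $Q=3(\log n)^4$ and $l=\lceil\lambda/\delta\rceil$, so that $d=O(\delta)$.

Suppose that $i$ is more than $l+1$ away from $1$, $k$ and $n$. The density of $x_i$ is proportional to $g_i\cK\tilde g_{i+1}$. By Lemmas~\ref{lem:compare} and \ref{lem:message}, its score at $\varphi\beta_i^*+2d$ is at least $2\lambda\psi(d)-4Q\ge1/d$, and symmetrically at $\varphi\beta_i^*-2d$. Hence $\E[x_i\mid\varphi]=\varphi\beta_i^*+O(d)$.

For each of the other $O(l)$ coordinates, Lemma~\ref{lem:message} applies on one side, and the other side changes the score by at most $\lambda$. The score at $\varphi\beta_i^*+3Q$ is then at least one, and symmetrically, so $\E[x_i\mid\varphi]=\varphi\beta_i^*+O(Q)$. Altogether, $\|\E[x\mid\varphi]-\varphi\beta^*\|_1=O(n/\log^3n)$.

The posterior density of $\varphi$ is proportional to
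\[
\varphi^{n+2\alpha-1}e^{-\xi\varphi^2}\int\exp\Big\{-\tfrac12\|x-\varphi y\|^2-\lambda_1\|x\|_1-\lambda\sum_i|x_{i+1}-x_i|\Big\}dx\,,
\]
which is log-concave. On $[1/2,2]$ its score is
\[
-\frac{n+2\alpha-1}\varphi+2\xi\varphi+y^T(\varphi y-\E[x\mid\varphi])=n\Big(\varphi-\frac1\varphi\Big)+O\Big(\frac n{\log^2n}\Big).
\]
So $|\sigma-1|\le1/\log n$ with posterior probability $1-o(1)$.

\subsection{Proof of Theorem~\ref{thm:posterior}}

Fix a small $\delta>0$ and let $B=\sqrt{2\log\lambda}$. Apply Lemma~\ref{lem:message} to $g_k$ with $l=k$ and to $\tilde g_{k+1}$ with $l=n-k$. Then $d\le3\delta$. By the strong law of large numbers, we may take $Q=\sqrt B$ with probability tending to one. For $u\ge0$ we have $e^{-u^2/2}/2\le1-\psi(u)\le e^{-u^2/2}$. Therefore
\[
\Psi(B)-\lambda-2Q\to\infty,\qquad\Psi(B-\delta)-\lambda+2Q\to-\infty\,.
\]
It follows that the densities proportional to $g_k(u)e^{\pm\lambda u}$ concentrate within $5\delta$ of $\varphi a\pm B$. Likewise, those proportional to $\tilde g_{k+1}(u)e^{\mp\lambda u}$ concentrate within $5\delta$ of $\varphi(a+h)\mp B$.

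Given $\varphi$, the density of $x_{k+1}-x_k$ is log-concave. On the positive half-line it is proportional to the density of a difference of independent variables drawn from the two densities above with the upper signs. That density is log-concave and concentrates within $10\delta$ of $\varphi h-2B$. On the negative half-line the same holds with the lower signs and $\varphi h+2B$. Consequently the score of $x_{k+1}-x_k$ tends to $\infty$ to the right of $(\varphi h-2B)_++20\delta$, and to $-\infty$ to the left of $(\varphi h-2B)_+-20\delta$. Uniformly in $\varphi\in[1/2,2]$, with conditional probability $1-o(1)$,
\[
|\beta_{k+1}-\beta_k-(h-2\sigma B)_+|\le21\sigma\delta\,.
\]
Since $\delta$ is arbitrary and $B|\sigma-1|\to0$ under the posterior, the theorem follows.\qed

\section{Proof of the Burn-in Bound}
\label{app:burnin}

Let $h_*=\min\{h,\sqrt{8\log\lambda}\}$ and $N=\lfloor\exp\{(1-\epsilon/2)h_*^2/8\}\rfloor$. After decreasing $\gamma$, Theorem~\ref{thm:erosion} applies to this $N$. Also $N\ge2t_n$ and $\sqrt{8\log N}\le(1-\epsilon/4)h_*$. Consider the set
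\[
\mathcal A=\{\beta_{k+1}-\beta_k\ge h-(1-\epsilon/8)h_*\}\,.
\]
Theorem~\ref{thm:erosion} gives $N^{-1}\sum_{t\le N}P^t(x_0,\mathcal A)\to1$ in probability. Since $(h-\sqrt{8\log\lambda})_+=h-h_*$, Theorem~\ref{thm:posterior} gives $F(\mathcal A)\to0$ in probability. Hence $N^{-1}\sum_{t\le N}d(x_0,t)\to1$. As $d(x_0,t)$ is nonincreasing and at most one, $d(x_0,t_n)\to1$. This proves Theorem~\ref{thm:burnin}.\qed

\end{document}
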